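# Tight lower bounds for invariant v-space algorithms in semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sturm and Zhang showed that $\mathcal O(\sqrt n\log\frac1\epsilon)$ Newton steps in v-space reduce the duality gap of a semidefinite program of order $n$ by a factor $\epsilon\le\frac12$. They also observed that the steps may be aimed at non-central targets. We determine how much this freedom can gain. Call an algorithm *invariant* if its scalings, right-hand sides and iterates lie in the matrix algebra generated by its starting point and earlier Newton directions. For each even $n$ we give one linear program, with a central starting point, on which every invariant algorithm must solve $\Omega(\min\{n,\sqrt n\log\frac1\epsilon\})$ Newton systems. No neighborhood or step length rule is assumed, and the order is optimal for this class. For $n$ divisible by four, the bound persists when exact leverage scores are available. For central targets and a common step length of at most one, a non-polyhedral example gives $\Omega(\sqrt n\log\frac1\epsilon)$ at every precision.

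**Key words:** Semidefinite programming; Linear programming; Interior point method; Lower bound.

## 1. Introduction

Sturm and Zhang [19] carried the v-space of Kojima et al. [7] over to semidefinite programming. In their framework the Nesterov–Todd direction [15] is a Newton direction towards a target on the central path. Their short step, predictor-corrector and largest step algorithms each reduce the duality gap by a factor $\epsilon$ in $\mathcal O(\sqrt n\log\frac1\epsilon)$ iterations. They point out that any symmetric matrix can serve as a target, which raises the question whether better targets give a better bound.

The published lower bounds that we know of concern particular directions, or iterates that stay near the central path. Todd and Ye [20] showed that long step algorithms for linear programming may need $\Omega(n^{1/3})$ iterations to gain a constant factor. Deza, Nematollahi and Terlaky [5] constructed central paths with $\sqrt n/\mathrm{polylog}(n)$ sharp turns. Mut and Terlaky [12] obtained $n^{1/2-\delta}$ iterations, for any $\delta>0$, for a variant of the predictor-corrector algorithm. The examples of Allamigeon et al. [2] force exponentially many iterations in a wide neighborhood, but $\log\frac1\epsilon$ is then exponentially large as well.

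Some restriction on targets is necessary, because a suitable target leads to an optimal solution in one step. Our restriction comes from another observation in [19]: the transformed solution $V$ depends on how the scaling matrix is factorized. Suppose that a target is computed from the transformed iterates and directions, and that the resulting step does not depend on the factorization. We show that the right-hand side of the Newton system then lies in the algebra generated by the earlier iterates and directions. We therefore allow an algorithm to take *any* scaling, right-hand side and iterate from this algebra, and call such algorithms invariant.

For $n=2N$ we construct a linear program on which every feasible pair that an invariant algorithm obtains from $k\le N$ Newton systems satisfies

$$\frac{X\bullet Z}{X^{(0)}\bullet Z^{(0)}}\ \ge\ \rho_k:=\prod_{j=0}^{k-1}\frac{\sqrt{N-j}-1}{\sqrt{N-j}+1}.\tag{1}$$

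Together with a matching upper bound, this shows that the worst case complexity of the class is $\Theta(\min\{n,\sqrt n\log\frac1\epsilon\})$ Newton systems, for even $n$ and $\epsilon\le\frac12$. If moreover $\log\frac1\epsilon=o(\sqrt n)$, no invariant algorithm beats the short step algorithm of [19] in the worst case by more than a factor $4+o(1)$. The class excludes methods that introduce other matrices, such as random sketches.

The idea of an instance that reveals its coordinates one at a time comes from lower bounds for gradient methods [13, 14]. There it rests on a sparse Hessian and on the fact that the method never inverts it. Here we need an instance that has this property for exact Newton solves under changing scalings.

Section 2 defines invariant algorithms. The instance is constructed in Section 3, and the estimates are collected in Section 4. Section 5 proves (1), the matching upper bound, an extension to leverage scores, and a bound for path following at every precision. Section 6 discusses what remains open.

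**Notation and terminology.** We write $\mathcal S$ for the symmetric $n\times n$ matrices, $X\bullet Y=\operatorname{tr}XY$ for their inner product, and $\operatorname{Diag}(\cdot,\cdot)$ for a block diagonal matrix. An *algebra* is a subspace of $\Re^{n\times n}$ that contains $I$ and is closed under products and transposition. By polynomial interpolation, it contains every spectral function $f(Y)$ of each of its symmetric elements $Y$. Throughout, $0<\epsilon<1$ and $\lambda:=\log\frac1\epsilon$.

## 2. Semidefinite programming and invariant algorithms

Consider a primal-dual pair of semidefinite programs with a given point on the central path. A symmetric primal-dual transformation [19], followed by a scalar normalization, takes this point to $(I,I)$. Let $\mathcal A\subseteq\mathcal S$ be the span of the constraint matrices. The feasible pairs are then described by

$$X\in I+\mathcal A^\perp,\qquad Z\in I+\mathcal A,\qquad X\succeq0,\quad Z\succeq0.$$

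Every subspace $\mathcal A$ occurs: take the objective $C=I$ and the constraints $A_i\bullet X=\operatorname{tr}A_i$ for a basis of $\mathcal A$. Since $(X-I)\bullet(Z-I)=0$, the duality gap is

$$X\bullet Z=\operatorname{tr}X+\operatorname{tr}Z-n.\tag{2}$$

An *$\epsilon$-solution* is a feasible pair with $X\bullet Z\le\epsilon n$.

The *Newton system* with scaling $D\succ0$ and right-hand side $R\in\mathcal S$ is

$$\Delta X+D\,\Delta Z\,D=R,\qquad \Delta X\in\mathcal A^\perp,\quad\Delta Z\in\mathcal A.\tag{3}$$

**Lemma 2.1.** *System (3) has a unique solution. Let $\mathcal U\subseteq\mathcal A^\perp$ and $\mathcal W\subseteq\mathcal A$ be subspaces, and put $\mathcal K=\mathcal U+\mathcal W$. If $R\in\mathcal K$ and $D\mathcal KD\subseteq\mathcal K$, then the solution lies in $\mathcal U\times\mathcal W$.*

**Proof:**
If $R=0$, the inner product of (3) with $\Delta Z$ gives $\|D^{1/2}\Delta ZD^{1/2}\|_F=0$. Hence the map $(\Delta X,\Delta Z)\mapsto\Delta X+D\Delta ZD$ is injective on $\mathcal A^\perp\times\mathcal A$. It sends this space into $\mathcal S$, and $\mathcal U\times\mathcal W$ into $\mathcal K$. In both cases the dimensions agree, so it is onto. □

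The following scheme defines the class of invariant algorithms.

**Algorithm 1.**
*Data:* $\epsilon$ and $\mathcal A$.

**Step 0** Put $k=0$ and $\mathcal M_0=\Re I$.

**Step 1** Stop if there is an $\epsilon$-solution with $X,Z\in\mathcal M_k$.

**Step 2** Choose $D\succ0$ and $R\in\mathcal S$, both in $\mathcal M_k$, and solve (3).

**Step 3** Let $\mathcal M_{k+1}$ be the algebra generated by $\mathcal M_k$, $\Delta X$ and $\Delta Z$.

**Step 4** Increase $k$ by one and go to Step 1.

One execution of Steps 2–4 is a *round*. The choices in Step 2 may use full knowledge of the data and unlimited computation. Step 1 credits the algorithm with the best pair in $\mathcal M_k$. It therefore covers arbitrary primal and dual step lengths, as well as searches over all earlier directions.

We now relate the scheme to v-space. For positive definite $X,Z\in\mathcal M_k$, the scaling

$$D=D(X,Z):=Z^{-1/2}(Z^{1/2}XZ^{1/2})^{1/2}Z^{-1/2}$$

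belongs to $\mathcal M_k$. It is the unique positive definite solution of $DZD=X$. Each factorization $D=LL^{\mathrm T}$ gives a transformed solution $V=L^{-1}XL^{-\mathrm T}=L^{\mathrm T}ZL$. By [19, Section 3], the Newton direction towards a target $W$ for $V^2$ solves (3) with

$$R=LGL^{\mathrm T},\qquad GV+VG=2(W-V^2).\tag{4}$$

A *target rule* computes $W$ from scalars that do not depend on $L$, and from transformed matrices $L^{-1}YL^{-\mathrm T}$ or $L^{\mathrm T}YL$. Here $Y$ runs through a given list of elements of $\mathcal M_k$, such as all earlier iterates and directions.

**Lemma 2.2.** *If a target rule yields the same direction $(\Delta X,\Delta Z)$ for every factor $L$ of $D$, then $R\in\mathcal M_k$.*

**Proof:**
Take $L=D^{1/2}\in\mathcal M_k$. Let $\mathcal M'$ be the algebra of matrices that commute with every element of $\mathcal M_k$. If $Q\in\mathcal M'$ is orthogonal, then $L$ and $LQ$ give the rule the same input, and hence the same $G$. By hypothesis they also give the same $R$. Now (4) shows that $G=QGQ^{\mathrm T}$.

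For symmetric $S\in\mathcal M'$, apply this to $Q=I-2P$, where $P$ is any spectral projection of $S$. For skew-symmetric $S\in\mathcal M'$, apply it to $Q=e^{tS}$ and differentiate. It follows that $G$ commutes with all of $\mathcal M'$. The double commutant theorem says that such a matrix lies in $\mathcal M_k$. Hence so does $R$. □

In particular, the scheme contains every direction $G=f(V)$, where $f$ is arbitrary and may change from step to step. This includes the algorithms of [19], kernel function directions [16] and directions of Ai–Zhang type [1]. The scheme also contains the primal and dual scalings $D=X$ and $D=Z^{-1}$. Correctors as in [6, 10] are included at the cost of one round per right-hand side.

## 3. The hard instance

Let $n=2N$ with $N\ge2$, and divide the diagonal into $N$ blocks of order two. Let $E_j$ and $F_j$ equal $\operatorname{Diag}(1,1)$ and $\operatorname{Diag}(1,-1)$, respectively, on block $j$, and zero elsewhere. Put $r_j:=\sqrt{N-j}$, and define

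$$B_0:=-I,\qquad \omega_0:=r_0,$$

$$B_j:=(N-j)E_j-\sum_{i>j}E_i,\qquad\omega_j:=r_{j-1}r_j\qquad(1\le j\le N-1).$$

The $B_j$ form the classical Helmert basis of the span of the $E_j$. They are orthogonal, because for $i<j$ the matrix $B_i$ equals $-I$ on the support of the traceless matrix $B_j$. They are also orthogonal to every $F_i$. Moreover, $\|B_j\|_F^2=2\omega_j^2$ and $\|F_j\|_F^2=2$. Therefore the $2N$ matrices

$$A_j:=B_j+\omega_jF_{j+1},\qquad\bar A_j:=B_j-\omega_jF_{j+1}\qquad(0\le j\le N-1)$$

form an orthogonal basis of the diagonal matrices. Our instance is

$$\mathcal A:=\operatorname{span}\{A_0,\dots,A_{N-1}\}.\tag{5}$$

All data are diagonal, so this is a linear program with $n$ variables and $n/2$ equations. The diagonal matrices in $\mathcal A^\perp$ form the space $\bar{\mathcal A}:=\operatorname{span}\{\bar A_0,\dots,\bar A_{N-1}\}$. Swapping the two entries of every block interchanges $\mathcal A$ and $\bar{\mathcal A}$.

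For $0\le k\le N$, let $\mathcal J_k$ be the algebra of diagonal matrices whose last $n-2k$ diagonal entries are equal. For $k<N$ we call their common value the *tail value*. In that case $\mathcal J_k$ has dimension $2k+1$, so $B_0,\dots,B_k,F_1,\dots,F_k$ is a basis. Consequently

$$\mathcal K_k:=\mathcal J_k+\Re F_{k+1}=\mathcal A_k\oplus\bar{\mathcal A}_k\subseteq\mathcal J_{k+1},\tag{6}$$

where $\mathcal A_k:=\operatorname{span}\{A_0,\dots,A_k\}$ and $\bar{\mathcal A}_k:=\operatorname{span}\{\bar A_0,\dots,\bar A_k\}$.

The next lemma says that a Newton system separates at most one new block from the tail.

**Lemma 3.1.** *Let $k<N$ and $D,R\in\mathcal J_k$ with $D\succ0$. Then $D\mathcal K_k\subseteq\mathcal K_k$, and the solution of (3) satisfies $\Delta X,\Delta Z\in\mathcal J_{k+1}$.*

**Proof:**
We have $D\mathcal J_k\subseteq\mathcal J_k$. Also $DF_{k+1}=dF_{k+1}$, where $d$ is the tail value of $D$. This proves the first claim. Diagonal matrices commute, so $D\mathcal K_kD\subseteq\mathcal K_k$. Now apply Lemma 2.1 to the decomposition (6). □

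## 4. Technical results

We first show that feasibility keeps the tail value away from zero.

**Lemma 4.1.** *Let $0\le k\le N$. Every feasible pair of (5) with $X,Z\in\mathcal J_k$ satisfies $X\bullet Z\ge n\rho_k$.*

**Proof:**
As $\rho_N=0$, we may assume $k<N$. Write $Z=I+\sum_jy_jA_j$. For $j\ge k$ we have $Z\bullet F_{j+1}=0$, and hence $y_j=0$. Put

$$\sigma_j:=1-y_0-\dots-y_j.$$

The tail value of $Z$ is $\sigma_k$. For $1\le j\le k$, the second diagonal entry of block $j$ is

$$s_j:=\sigma_{j-1}+(N-j)y_j-\omega_{j-1}y_{j-1}\ge0.$$

Consider $u_j:=\sigma_j+\omega_jy_j/r_j$. We have $u_0=1$ and $u_k=\sigma_k$. For $j\ge1$ we have $u_j=\sigma_{j-1}+(r_{j-1}-1)y_j$. Using $r_{j-1}^2-1=N-j$, we obtain

$$\begin{aligned}(r_{j-1}+1)u_j&=(r_{j-1}+1)\sigma_{j-1}+(N-j)y_j\\&=r_{j-1}\sigma_{j-1}+\omega_{j-1}y_{j-1}+s_j\\&=r_{j-1}u_{j-1}+s_j.\end{aligned}$$

Since $s_j\ge0$, the tail value of $Z$ is at least $\prod_{j<k}r_j/(r_j+1)$. Swapping the entries within each block gives the same bound for $X$. The first $k$ blocks contribute a nonnegative amount to the gap, so

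$$X\bullet Z\ge2(N-k)\prod_{j<k}\frac{r_j^2}{(r_j+1)^2}.$$

Substituting $N-k=N\prod_{j<k}(r_j^2-1)/r_j^2$ completes the proof. □

To turn this into a number of rounds, we use

$$\log\frac{r+1}{r-1}=2\operatorname{arsinh}\frac1{\sqrt{r^2-1}}\le\frac2{\sqrt{r^2-1}}\qquad(r>1).\tag{7}$$

**Lemma 4.2.** *If $0\le k\le N$ and $\rho_k\le\epsilon$, then*

$$k\ge\tfrac12\sqrt{N-1}\,\lambda-\tfrac1{16}\lambda^2\qquad\text{and}\qquad k\ge\min\{N,\tfrac14\sqrt{N-1}\,\lambda\}.\tag{8}$$

**Proof:**
The first right-hand side never exceeds $N-1$, so both claims hold for $k=N$. Let $k<N$. By (7) and the inequality $1/\sqrt a\le2(\sqrt a-\sqrt{a-1})$ for $a\ge1$,

$$\lambda\le\sum_{i=1}^k\frac2{\sqrt{N-i}}\le4\left(\sqrt{N-1}-\sqrt{N-1-k}\right).$$

Thus $N-1-k\le(\sqrt{N-1}-\lambda/4)^2$, which is the first claim. The display also gives $\lambda\le4\sqrt{N-1}$, so the second claim follows from the first. □

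The last lemma is needed only for the upper bound.

**Lemma 4.3.** *A strictly increasing chain of algebras in $\Re^{n\times n}$ has at most $2n-2$ inclusions.*

**Proof:**
Complexification preserves strict inclusions. We use two standard facts about finite-dimensional $C^*$-algebras [4, Chapter III].

- Each complexified algebra is isomorphic to a direct sum of full matrix algebras, of orders $d_i$ with $\sum_id_i\le n$.
- If it is contained in another one, with orders $d_j'$, then $d_j'=\sum_i\Lambda_{ji}d_i$. Here $\Lambda$ is a nonnegative integer matrix with no zero row or column.

The integer $h:=\sum_i(2d_i-1)$ lies between $1$ and $2n-1$, and

$$\sum_j(2d_j'-1)\ge\sum_{j,i}\Lambda_{ji}(2d_i-1)\ge\sum_i(2d_i-1).$$

Equality throughout forces all row and column sums of $\Lambda$ to equal one. The two algebras then have the same dimension. Hence $h$ increases at every strict inclusion. □

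## 5. Three lower bounds

### 5.1. Invariant algorithms

**Theorem 5.1.** *Let $n=2N\ge4$, and run Algorithm 1 on (5) with any choices. For $k\le N$, every feasible pair in $\mathcal M_k$ satisfies (1). The number of rounds needed to reach an $\epsilon$-solution satisfies both bounds in (8).*

**Proof:**
We have $\mathcal M_0=\mathcal J_0$. Each $\mathcal J_k$ is an algebra, so Lemma 3.1 gives $\mathcal M_k\subseteq\mathcal J_k$ by induction. Lemma 4.1 now yields (1). A run that stops within $N$ rounds obeys (8) by Lemma 4.2, and a longer run obeys it trivially. □

The same proof applies if arbitrarily many systems with $D,R\in\mathcal M_k$ are solved in one round. Thus parallel solves do not help either.

Both terms of the minimum in (8) have the right order. The proof uses a projection argument from the dimension reduction method of Permenter and Parrilo [17].

**Theorem 5.2.** *For every subspace $\mathcal A\subseteq\mathcal S$, some run of Algorithm 1 stops within*

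$$\min\left\{2n-2,\ \left\lceil(\sqrt{2n}+1)\lambda\right\rceil\right\}$$

*rounds.*

**Proof:**
From a central starting point, the short step algorithm stays feasible and divides the gap by $1+1/\sqrt{2n}$ in each round [19, Lemma 5.1 and (16)]. As $\log(1+x)\ge x/(1+x)$, this gives the second bound.

For the first bound, let $P$ be the orthogonal projection of $\mathcal S$ onto $\mathcal A$. Always take $D=I$, so that $\Delta Z=PR$. As long as possible, choose a symmetric $R\in\mathcal M_k$ with $PR\notin\mathcal M_k$. By Lemma 4.3, after at most $2n-2$ rounds the space $\mathcal H=\mathcal M_k\cap\mathcal S$ is invariant under $P$.

The orthogonal projection $\Pi$ onto $\mathcal H$ then commutes with $P$. It fixes $I$, so it preserves traces and both affine constraints. It also preserves semidefiniteness. Indeed, let $Y\succeq0$, and let $E\in\mathcal H$ be the projection onto the negative eigenspace of $\Pi Y$. Then $E\bullet\Pi Y=E\bullet Y\ge0$, which forces $E=0$.

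A feasible pair with zero gap exists, because $(I,I)$ is strictly feasible. By (2), $\Pi$ maps it to such a pair in $\mathcal M_k$. □

The bound $2n-2$ relies on the free optimization in Step 1, and is not a running time claim. For $\epsilon\le\frac12$ and $\lambda=o(\sqrt n)$, the two theorems place the worst case number of rounds between

$$(1-o(1))\sqrt{n/8}\,\lambda\qquad\text{and}\qquad(1+o(1))\sqrt{2n}\,\lambda.$$

Their ratio is the factor $4+o(1)$ announced in Section 1.

### 5.2. Algorithms with leverage scores

Volumetric barriers [3, 21] and weighted barriers of Lee–Sidford type [8, 18] use more information than Newton directions. For a subspace $\mathcal U\subseteq\mathcal S$ with orthonormal basis $U_1,\dots,U_m$, put

$$\ell(\mathcal U):=U_1^2+\dots+U_m^2.$$

This matrix is independent of the basis, and it is additive over orthogonal sums. The *leverage matrix* of a scaling $D$ is $\ell(D^{1/2}\mathcal AD^{1/2})$. In linear programming, its diagonal entries are the leverage scores.

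We strengthen Algorithm 1 by adjoining this matrix to the algebra in every round. Weights obtained from exact leverage scores by entrywise operations are then allowed, with one round charged for each evaluation of the scores.

To make the scores constant on the tail, we combine (5) with its mirror image. With $\mathcal A$ and $\bar{\mathcal A}$ of order $2N$ as in Section 3, let

$$\hat{\mathcal A}:=\{\operatorname{Diag}(Y+W,\,Y-W)\mid Y\in\mathcal A,\ W\in\bar{\mathcal A}\}.\tag{9}$$

**Theorem 5.3.** *Let $n=4N\ge8$. On the linear program (9), the conclusions (1) and (8) hold for every run of the strengthened algorithm.*

**Proof:**
Write $\hat Y=\operatorname{Diag}(Y,Y)$, and let $\hat{\mathcal J}_k=\{\hat Y\mid Y\in\mathcal J_k\}$. A pair $(\hat X,\hat Z)$ is feasible for (9) exactly when $(X,Z)$ is feasible for (5), and the relative gaps agree. It therefore suffices to prove that $\mathcal M_k\subseteq\hat{\mathcal J}_k$ for $k\le N$.

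Let $k<N$ and $D,R\in\mathcal J_k$ with $D\succ0$. Duplicating the solution of (3) gives the solution of the Newton system of (9) with data $\hat D,\hat R$. By Lemma 3.1, it lies in $\hat{\mathcal J}_{k+1}$.

Next consider the leverage matrix. The space $\hat D\hat{\mathcal A}$ is the orthogonal sum of

$$\{\operatorname{Diag}(Y,Y)\mid Y\in D\mathcal A\}\quad\text{and}\quad\{\operatorname{Diag}(W,-W)\mid W\in D\bar{\mathcal A}\}.$$

Hence the leverage matrix is $\frac12\hat S$, where $S=\ell(D\mathcal A)+\ell(D\bar{\mathcal A})$.

For $j>k$, the matrices $A_j$ and $\bar A_j$ are supported on the tail, so $D$ multiplies them by a scalar. Together they form an orthogonal basis of the complement of $\mathcal K_k$ in the diagonal matrices. Also, $\mathcal K_k$ contains $D\mathcal A_k$ and $D\bar{\mathcal A}_k$. The value of $\ell$ on the space of all diagonal matrices is $I$. Therefore

$$S=\ell(D\mathcal A_k)+\ell(D\bar{\mathcal A}_k)+I-\ell(\mathcal K_k).$$

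The three subspaces on the right lie in the algebra $\mathcal J_{k+1}$, so $S\in\mathcal J_{k+1}$. The claim follows by induction. □

The instance has $m=n/2$ equations, so the theorem is consistent with the $\tilde{\mathcal O}(\sqrt m\,\lambda)$ iteration bound of [8].

### 5.3. Path following at every precision

By Theorem 5.2, a lower bound that grows without limit as $\epsilon\to0$ requires a narrower class. We now take the generic path following iteration of [19], without its neighborhood. Given a positive definite feasible pair and $\mu=X\bullet Z/n$, it solves (3) with

$$D=D(X,Z),\qquad R=\gamma\mu Z^{-1}-X,\tag{10}$$

and moves to a positive definite pair $(X+t\Delta X,Z+t\Delta Z)$. We allow any $\gamma\ge0$ and $t\in[0,1]$, chosen afresh in each iteration. All three algorithms of [19] have this form.

We close the chain of Section 3 into a loop, by replacing $F_2$ with an off-diagonal entry of the first block. Let $H$ have ones in positions $(1,2)$ and $(2,1)$, and zeros elsewhere. In this subsection,

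$$\mathcal A:=\operatorname{span}\{B_0+\omega_0F_1,\ B_1+\omega_1H\}.\tag{11}$$

The tail now repeats one constraint many times, a device used in [5]. The example may also be compared with the linear convergence that Monteiro and Wright [11] established for degenerate complementarity problems.

**Theorem 5.4.** *Let $n=2N\ge4$. Start iteration (10) on (11) at $(I,I)$, with any $\gamma^{(k)}\ge0$ and $t^{(k)}\in[0,1]$ that keep the iterates positive definite. Then, for every $k$,*

$$X^{(k)}\bullet Z^{(k)}\ge n\left(\frac{\sqrt N-1}{\sqrt N+1}\right)^k.$$

*Hence, for every $\epsilon$, reaching an $\epsilon$-solution takes at least $\sqrt{(n-2)/8}\,\log\frac1\epsilon$ iterations.*

**Proof:**
Let $\mathcal K$ be the span of $B_0,B_1,F_1,H$. It consists of the matrices $\operatorname{Diag}(Y,\sigma I)$ with $Y$ symmetric of order two. Define

$$\bar U:=JUJ^{\mathrm T},\qquad J:=\operatorname{Diag}\left(\begin{pmatrix}0&1\\-1&0\end{pmatrix},I\right).$$

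This operation respects products and inverses. It fixes $B_0$ and $B_1$, and it negates $F_1$ and $H$. As in Section 3, $\mathcal K$ is the orthogonal sum of $\mathcal A$ and its image $\bar{\mathcal A}$.

We claim that all iterates satisfy $Z\in\mathcal K$ and $X=\bar Z$. This holds at the start. Suppose that it holds for the current pair. Then $D,R\in\mathcal K$ and $D\mathcal KD\subseteq\mathcal K$, so Lemma 2.1 gives $\Delta X\in\bar{\mathcal A}$. Conjugating $DZD=X$ by $J$ gives $\bar DX\bar D=Z$, and hence $\bar D=D^{-1}$. Now conjugate the Newton equation by $J$, and multiply it by $D$ on both sides. The result is

$$\overline{\Delta Z}+D\,\overline{\Delta X}\,D=D(\gamma\mu X^{-1}-Z)D=R.$$

Uniqueness gives $\Delta X=\overline{\Delta Z}$, which proves the claim.

Let $\sigma>0$ be the common tail value of $X$ and $Z$, and mark the next iterate by a subscript $+$. The tail value of $D$ is one, so the Newton equation gives

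$$2\sigma(\sigma_+-\sigma)=t(\gamma\mu-\sigma^2).$$

Taking its inner product with $Z$, and using $\Delta X\bullet\Delta Z=0$, gives $\mu_+=(1-t)\mu+t\gamma\mu$. These two relations imply

$$\sigma_+^2-\mu_+=(1-t)(\sigma^2-\mu)+(\sigma_+-\sigma)^2.$$

Initially $\sigma^2=\mu=1$. Since $t\le1$, it follows that $\sigma^2\ge\mu$ throughout. On the other hand, the tail alone contributes $(n-2)\sigma^2$ to the gap, so $\mu\ge(1-1/N)\sigma^2$ throughout. Therefore

$$(\sigma_+-\sigma)^2\le\sigma_+^2-\mu_+\le\sigma_+^2/N,$$

which gives $\sigma_+\ge\sigma/(1+1/\sqrt N)$. For $k\ge1$ we conclude that

$$\mu^{(k)}\ge\left(1-\frac1N\right)\left(1+\frac1{\sqrt N}\right)^{-2k}\ge\left(\frac{\sqrt N-1}{\sqrt N+1}\right)^k.$$

The iteration count follows from (7). □

Thus Theorems 5.1–5.3 of [19] are tight up to constant factors for every even $n\ge4$, at arbitrarily high precision. No strictly complementary instance can have the property in Theorem 5.4, because suitable parameters then give superlinear convergence [9].

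## 6. Concluding remarks

For $\log\frac1\epsilon$ up to order $\sqrt n$, the freedom to choose targets in v-space improves the worst case number of Newton systems by at most a constant factor, provided that the algorithm is invariant. The same is true of other invariant scalings, additional correctors, subspace searches and exact leverage scores.

The results do not cover methods that distinguish equal entries by their position, by random choices, or by inspecting the constraint matrices in other ways. A method with a better worst case order in this range must leave the invariant class. Within the class, and for $\log\frac1\epsilon=o(\sqrt n)$, the best constant in front of $\sqrt n\log\frac1\epsilon$ lies between $1/\sqrt8$ and $\sqrt2$. We have not determined it.
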